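\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\alg}{\textsc{SALONS}\xspace}
\newcommand{\relay}{\textsc{Relay}-\textsc{SALONS}\xspace}
\newcommand{\Sketch}{\textsc{Sketch}\xspace}
\newcommand{\Step}{\textsc{Step}\xspace}
\newcommand{\Detect}{\textsc{Detect}\xspace}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{Online Portfolio with Logarithmic Regret\\ and Nearly Linear Worst-Case Time per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

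\begin{document}
\maketitle

\begin{abstract}
We show that logarithmic regret in online portfolio management can be achieved while spending, in every single round, little more than the time needed to read the prices.
For $N$ assets and any horizon $T>N$, our randomized algorithm takes worst-case time $\order(N(\ln T)^7)$ per round, and its expected regret is $\order(N\ln T+N(\ln N)^2)$ on every fixed sequence of price relatives.
With time $\order(N^{1+\varepsilon}(\ln T)^7)$ per round, for any constant $\varepsilon>0$, the expected regret is $\order(N\ln T)$, as for Cover's Universal Portfolio.
These bounds need no amortization, no preprocessing, and no lower bound on the price relatives.
In comparison, Ada-BARRONS has regret $\order(N^2(\ln T)^4)$ at a cost of about $TN^{2.5}$ per round, and the fastest published algorithms with regret $\order(N\ln T)$ cost about $\min\{N^5,TN^2\}$.
\end{abstract}

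\section{Introduction}

In online portfolio management~\cite{cover}, a learner divides her wealth among $N$ assets on each of $T$ rounds, before seeing how their prices move.
The prices follow no statistical model.
Her benchmark is the best \emph{constant-rebalanced portfolio} (CRP) in hindsight, and her \emph{regret} is the amount by which her log-wealth falls short of the benchmark's.

Cover's Universal Portfolio has regret $\order(N\ln T)$, which is the optimal order as soon as $T\ge N^{1+\Omega(1)}$~\cite{ordentlich}.
Its randomized implementation~\cite{kalai} runs in polynomial time of very high degree.
Online Newton Step (ONS)~\cite{hazan} is much cheaper, but its regret scales with the largest gradient norm, which is unbounded in this problem.

Luo, Wei and Zheng~\cite{luo} removed the gradient norm with Ada-BARRONS, which has regret $\order(N^2(\ln T)^4)$ and costs about $TN^{2.5}$ per round.
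Later algorithms kept a regret of order $N^2$, up to logarithms, while removing the factor $T$ from the cost~\cite{mhammedi,zimmert}, or reached regret $\order(N\ln T)$ at a cost of about $TN^2$~\cite{jezequel}.
Very recently, Jouanne, Santoni and Scullin~\cite{jouanne} obtained regret $\order(N\ln T)$ at cost $\order(N^5)$, and regret $\order(N^2\ln T)$ at cost $\order(N^3)$.

At the other extreme, Soft-Bayes~\cite{orseau} needs only $\order(N)$ time in every round, but its regret is $\order(\sqrt{NT\ln N})$.
Its authors considered a linear-time implementation of the optimal strategies unlikely, and~\cite{luo} closes with the conjecture that optimal regret may be out of reach with $\order(N)$ computation per round.

We show that no such barrier exists, up to logarithmic factors, for randomized algorithms on a price sequence fixed in advance.
For any $\theta\ge2$, our algorithm \relay has
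\[
\text{expected regret }\ \order\Big(N\ln T+\frac{N(\ln N)^2}{\ln\theta}\Big)
\quad\text{and worst-case time }\ \order\big(\theta N(\ln T)^7\big)\ \text{per round}.
\]
The time bound holds in each round, for every outcome of the coins and every $T>N$.
Table~\ref{tab} shows the cases $\theta=2$ and $\theta\approx N^\varepsilon$.
We know of no earlier algorithm with logarithmic regret on arbitrary sequences whose worst round takes subquadratic time in $N$.
Our regret guarantee is, however, of a weaker type than that of the deterministic algorithms in the table: it holds in expectation, and the prices may not react to the learner's coins.

\begin{table}[t]
\centering
\caption{Regret and time per round for arbitrary price relatives. Logarithmic factors are dropped from the last column, and $\varepsilon>0$ is any constant. The last two rows bound the expected regret.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.25}
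\begin{tabular}{|c|c|c|}
\hline
Algorithm & Regret & Time (per round)\\ \hline
Universal Portfolio~\cite{cover,kalai} & $N\ln T$ & $T^{14}N^4$\\ \hline
Soft-Bayes~\cite{orseau} & $\sqrt{NT\ln N}$ & $N$\\ \hline
Ada-BARRONS~\cite{luo} & $N^2(\ln T)^4$ & $TN^{2.5}$\\ \hline
AdaMix+DONS~\cite{mhammedi} & $N^2(\ln T)^5$ & $N^3$\\ \hline
BISONS~\cite{zimmert} & $N^2(\ln T)^2$ & $\mathrm{poly}(N)$\\ \hline
VB-FTRL~\cite{jezequel} & $N\ln T$ & $TN^2$\\ \hline
Jouanne et al.~\cite{jouanne} & $N^2\ln T$ & $N^3$\\ \hline
Jouanne et al.~\cite{jouanne} & $N\ln T$ & $N^5$\\ \hline
\relay (\textbf{this work}) & $N\ln T+N(\ln N)^2$ & $N$\\ \hline
\relay (\textbf{this work}) & $N\ln T$ & $N^{1+\varepsilon}$\\ \hline
\end{tabular}
\end{table}

Our algorithm is a form of Online Mirror Descent (OMD) with three main ingredients.
First, it updates rarely, and between updates it takes a deliberately long step along a low-rank sketch of the inverse Hessian.
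This step earns more than the delay costs.
Second, a data-dependent entropy term in the regularizer lets us compute each update from a small sample of the entries of past gradients.
Third, while one copy of the algorithm is computing an update, another copy plays in its place.

Several of our tools come from earlier work.
Adding a log-barrier to ONS and paying for restarts with negative regret are ideas of~\cite{luo}, developed further in~\cite{zimmert}.
The gap between the log loss and a flatter quadratic is used in~\cite{jouanne} to pay for reductions of curvature, and it plays the same role here.
Online sampling by leverage scores appears in~\cite{cohen,calandriello}, and estimating these scores by random projection goes back to~\cite{spielman}.
The sketched ONS of~\cite{luosketch} compresses the gradient matrix instead of the inverse Hessian, so its guarantees depend on the spectrum of the data.
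Solving regression in saddle-point form by sampling single entries is studied in~\cite{carmon}.
Finally, handing rounds to an idle copy is the standard reduction for delayed feedback~\cite{weinberger,joulani}.
Here the delays are caused by the algorithm's own computation, and we show that logarithmically many copies suffice even though the delays can be polynomially long.

\subsection{Notation and Setup}

Let $T>N\ge2$ be known, let $[n]=\{1,\dots,n\}$, and let $\Delta_N$ be the probability simplex in $\mathbb R^N$.
The price relatives $r_1,\dots,r_T\in\mathbb R_+^N\setminus\{0\}$ are arbitrary but fixed before play starts.
In round $t$ the learner picks $x_t\in\Delta_N$, sees $r_t$, and loses $f_t(x_t)$, where $f_t(x)=-\ln\inner{x,r_t}$.
For $u\in\Delta_N$ we write
\[
\Reg(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).
\]
Since the sequence is fixed, so is the best CRP, and $\E[\max_u\Reg(u)]=\max_u\E[\Reg(u)]$.
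Rescaling $r_t$ does not change the regret, so we take $\max_ir_{t,i}=1$.

We write $\one$ for the all-one vector, $e_i$ for the standard basis vectors, $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{g}_Q^2=g^\top Qg$.
The Bregman divergence of $\psi$ is $D_\psi(u,y)=\psi(u)-\psi(y)-\inner{\nabla\psi(y),u-y}$.
We often use the function $h(v)=v-1-\ln v$, which satisfies $h(v)\ge\max\{0,\frac v2-1\}$.
Time is measured on a random-access machine with real registers, where an arithmetic operation, comparison, square root, logarithm or uniform draw from $[0,1]$ costs one unit.
We do not optimize constants.

\section{Sketched and Lazy Online Newton Step}\label{sec:base}

Our base algorithm keeps an \emph{anchor} $y\in\Delta_N$ and a list of \emph{rows} $a_1,\dots,a_n\in\mathbb R_+^N$ with weights $m_1,\dots,m_n$.
Each row is a rescaled past price relative.
With $b=\sum_ja_j$ and $A=\beta\sum_jm_ja_ja_j^\top$, the regularizer is
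\begin{equation}\label{eq:psi}
\psi(x)=\tfrac12\norm{x}_A^2+R(x),\qquad
R(x)=\sum_{i=1}^N\Big(\lambda\ln\frac1{x_i}+\gamma b_ix_i\ln x_i\Big).
\end{equation}
Let $H=\nabla^2\psi(y)$ and $\norm{g}_*=\min_{\nu\in\mathbb R}\norm{g-\nu\one}_{H^{-1}}$.
All these symbols refer to the current state, and $A$ and $H$ are usually not formed explicitly.

\begin{algorithm}[t]
\caption{Sketched And Lazy Online Newton Step, $\alg(U)$}\label{alg:base}
\DontPrintSemicolon
\textbf{Input}: a bound $U$ on the number of rounds to be played, $N<U\le T$\;
\textbf{Define}: $\beta=\frac1{64}$, $\lambda=2^{22}$, $\gamma=\frac1{8\ln U}$, $\Gamma_U=3\lambda N\ln U$, $K=\lceil3\Gamma_U\rceil$\;
\textbf{Initialize}: $y=\frac1N\one$, no rows, $\tau=0$\label{line:init}\;
\For{$k=1,\dots,K$}{
 $Q\leftarrow\Sketch()$, $G\leftarrow0$\;
 \Repeat{$\chi_t=1$ or $\norm{G}_Q\ge1$}{
  In the next round $t$, predict $x_t=y+14\,QG$ and observe $r_t$\;
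  $g_t\leftarrow r_t/\inner{y,r_t}$, \ $G\leftarrow G+g_t$, \ $\tau\leftarrow\tau+1$\;
  Draw $\chi_t\sim\mathrm{Bernoulli}(p_t)$, where $p_t=\norm{g_t}_Q^2+\pi_t$ and $\pi_t=\frac{N}{\lambda(N+\tau)}$\;
 }
 \lIf{$\chi_t=1$}{append the row $g_t$ with weight $\frac1{2p_t}$}
 $y\leftarrow\Step(G)$\;
 \lForEach{$j\in\Detect()$}{rescale $a_j\leftarrow a_j/\inner{a_j,y}$}
 \lIf{$\min_iy_i<U^{-8}$}{leave the loop}
}
Restart from Line~\ref{line:init}\;
\end{algorithm}

Algorithm~\ref{alg:base} works in \emph{blocks}, during which the anchor is frozen and the negative gradients $g_t$ at the anchor are summed into $G$.
At the end of a block it takes one OMD step.
Postponing the step in this way costs about $\norm{G}_*^2$.
To recover this cost we predict $y+14QG$, where $Q$ is a low-rank matrix with $\norm{G}_Q\approx\norm{G}_*$.
The vector $QG$ is a poor approximation of the Newton direction.
This does not matter, because its first-order gains add up to a quadratic form in $G$, and a low-rank sketch does preserve quadratic forms.
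The large factor $14$ leaves a surplus, and after $K=\order(N\ln U)$ blocks the algorithm can afford to forget everything.
An \emph{epoch} is the stretch between two restarts.

The algorithm uses three subroutines.
In preparation for Section~\ref{sec:relay}, we specify them for a slightly more general protocol.
A fixed set $\mathcal T\subseteq[T]$ of rounds is \emph{offered} to the algorithm.
Within a block it plays consecutive offered rounds.
Before the first round of a block it may skip any number of offered rounds, depending on its earlier coins.
It stops after playing $U$ rounds, or when no offered round is left.
\begin{itemize}
\item $\Sketch()$ returns $Q\succeq0$ with $Q\one=0$ such that
\begin{equation}\label{eq:sketch}
\tfrac12\norm{g}_*^2\le\norm{g}_Q^2\le2\norm{g}_*^2
\end{equation}
for $g=e_1,\dots,e_N$ and for all $g=\sum_{s\in\mathcal T\cap[t_1,t_2]}r_s/\inner{y,r_s}$ with $t_1\le t_2$.
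\item $\Step(G)$, given $\norm{G}_*\le2$, returns $y'\in\Delta_N$ such that, with $\xi=\nabla\psi(y')-\nabla\psi(y)-G$,
\begin{equation}\label{eq:step}
\norm{y'-y}_H\le2\norm{G}_*\qquad\text{and}\qquad\big|\E\inner{\xi,u-y}\big|\le\tfrac1T\quad\text{for all }u\in\Delta_N.
\end{equation}
The expectation is conditional on everything before the call.
\item $\Detect()$ returns every $j$ with $\inner{a_j,y}>32$ and no $j$ with $\inner{a_j,y}<30$.
\end{itemize}
Call a state \emph{admissible} if $n\le K$, $\min_iy_i\ge\frac12U^{-8}$, and every row satisfies $\norm{a_j}_\infty\le U^8$, $\frac\lambda6\le m_j\le\lambda U$ and $\inner{a_j,y}\le64$.
Let $\kappa=\max\{1,m_1,\dots,m_n\}$.
The next lemma, proved in Appendix~\ref{app}, is the reason for the entropy term in Eq.~\eqref{eq:psi}.

\begin{lemma}\label{lem:impl}
For every constant $c$, the subroutines have implementations, using neither $\mathcal T$ nor future prices, that take time $\order(N\min\{\kappa,N^2\}(\ln T)^5)$ per call, plus $\order(N\ln T)$ whenever a row is appended or rescaled.
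The matrix $Q$ is returned as a sum of $\order(\ln T)$ positive semidefinite rank-one matrices, and $Q\one=0$ and $\inner{\one,y'}=1$ always hold.
On an admissible state, each call can be coupled with an \emph{ideal} call that meets the specification above, so that the outputs differ with probability at most $T^{-c}$.
\end{lemma}

To guard against the rare failures, the algorithm checks that $x_t\ge y/2$, that $p_t\le3/\lambda$, that $\inner{a_j,y}\ge30$ before each rescaling, and that every operation is defined.
If a check fails, it predicts $\frac1N\one$ in all its remaining rounds and does nothing else.

Let $\rho$ be the number of restarts.
We count a restart triggered by the last completed block even if no round follows it.

\begin{theorem}\label{thm:base}
For every set of offered rounds, every skipping rule, and every $u\in\Delta_N$, $\alg(U)$ ensures
\[
\E\Big[\sum_{t\text{ played}}\big(f_t(x_t)-f_t(u)\big)\Big]\le\Gamma_U-2\Gamma_U\,\E[\rho].
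\]
\end{theorem}

A round inside a block takes time $\order(N\ln T)$.
We call all other computation, including initialization, \emph{update work}.

\begin{lemma}\label{lem:work}
There is $W=\order(N(\ln T)^6)$ such that, for every outcome of the coins, a run of $\alg(U)$ that plays $s$ rounds has update work at most $W\max\{s,1\}$.
If it never restarts, its update work is also at most $WN^3$.
\end{lemma}

Thus $\alg(T)$ alone has expected regret $\order(N\ln T)$ and nearly linear \emph{average} time per round.
A single update can still take time of order $\min\{T,N^3\}$, and the market can force updates in quick succession.
Computing them in the background while playing a stale anchor would invalidate the regret analysis.
The next section deals with this.

\section{\relay}\label{sec:relay}

The idea is that a copy of \alg with a pending update sits out until the update is finished.
It never sees the rounds it misses, so it incurs no regret on them.
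These rounds go to a second copy, which hands over to a third when it is busy itself, and so on.

Two features of Section~\ref{sec:base} make this work.
First, Lemma~\ref{lem:work} has no additive $\mathrm{poly}(N)$ term.
Even a copy that has played very few rounds therefore misses fewer rounds than it plays, and the chain of copies is short.
Second, by the negative term in Theorem~\ref{thm:base}, a copy that restarts costs nothing, while a copy that never restarts passes on only $\mathrm{poly}(N)$ rounds.

To exploit the second feature, let $U_0=\min\{N^3,T\}$.
A \emph{runner} executes $\alg(U_0)$ for the first $U_0$ rounds it plays, and a fresh $\alg(T)$ afterwards.
We call these its two \emph{phases}.
A runner is \emph{busy} if it has unfinished update work.
Different runners use independent coins.

\begin{algorithm}[t]
\caption{\relay}\label{alg:relay}
\DontPrintSemicolon
\textbf{Input}: $\theta\ge2$\;
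\textbf{Initialize}: an empty list of runners; $W$ as in Lemma~\ref{lem:work}\;
\For{$t=1,\dots,T$}{
 \lIf{all runners are busy}{append a new runner and initialize it at once}
 Let the first runner that is not busy predict $x_t$, and show $r_t$ to this runner only\;
 Advance the unfinished update work of each runner by $\lceil2\theta W\rceil$ operations\;
}
\end{algorithm}

In Algorithm~\ref{alg:relay}, let $T_\ell$ be the number of rounds played by runner $\ell$, and let $\rho_\ell$ be the number of restarts in its second phase.
Both are zero if the runner is never created.

\begin{lemma}\label{lem:chain}
For every $\ell$ and every outcome of the coins, $T_{\ell+1}\le T_\ell/\theta$.
If $\rho_\ell=0$, then also $T_{\ell+1}\le U_0/\theta$.
\end{lemma}

Our main result follows.

\begin{theorem}\label{thm:main}
For every $T>N\ge2$, every $\theta\ge2$, every fixed sequence of price relatives, and every $u\in\Delta_N$, \relay ensures
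\[
\E[\Reg(u)]=\order\Big(N\ln T+\frac{N(\ln N)^2}{\ln\theta}\Big).
\]
For every outcome of the coins, each round takes time $\order(\theta N(\ln T)^7)$.
\end{theorem}

\begin{proof}
Runner $\ell$ is offered the rounds in which runners $1,\dots,\ell-1$ all exist and are busy.
No runner is affected by later runners, so this set is determined by the coins of the earlier ones.
The same holds for the event $T_\ell\ge1$, which says that the set is nonempty.
A runner skips offered rounds only between blocks.
Conditionally on the earlier runners, Theorem~\ref{thm:base} therefore applies to its first phase.
Conditioning on the first phase as well determines whether $T_\ell\ge U_0$, and Theorem~\ref{thm:base} then applies to the second phase.
Each round is played by exactly one runner, so
\[
\E[\Reg(u)]\le\E\Big[\sum_\ell Y_\ell\Big],\qquad
Y_\ell=\ind\{T_\ell\ge1\}\,\Gamma_{U_0}+\ind\{T_\ell\ge U_0\}\,\Gamma_T(1-2\rho_\ell).
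\]
Fix an outcome, and let $\ell^*$ be the first index with $\rho_{\ell^*}=0$.
For $\ell<\ell^*$ we have $Y_\ell\le\Gamma_{U_0}-\Gamma_T\le0$, and $Y_{\ell^*}\le2\Gamma_T$.
For $k\ge1$, Lemma~\ref{lem:chain} gives $T_{\ell^*+k}\le U_0/\theta^k$.
Hence no later runner reaches its second phase, and at most $\log_\theta U_0$ of them play at all.
Thus
\[
\sum_\ell Y_\ell\le2\Gamma_T+\Gamma_{U_0}\log_\theta U_0,
\]
and the regret bound follows from $U_0\le N^3$.
The time bound is verified below.
\end{proof}

\paragraph{Computational complexity.}
By Lemma~\ref{lem:chain}, at most $1+\log_\theta T$ runners are created.
Each receives $\order(\theta W)$ operations per round.
In addition, a round contains one prediction, costing $\order(N\ln T)$, and at most one initialization of a new runner, costing at most $W$.
The total is $\order(\theta N(\ln T)^7)$.
The two rows of Table~\ref{tab} correspond to $\theta=2$ and $\theta=\max\{2,N^\varepsilon\}$.

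\section{Detailed Analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:base} and Lemmas~\ref{lem:work} and~\ref{lem:chain}.

\paragraph{Analysis of \alg}
We first study the \emph{ideal run}, in which every call meets its specification.
Since $H\succeq\nabla^2R(y)=\diag(\lambda/y_i^2+\gamma b_i/y_i)$, we have
\begin{equation}\label{eq:dual}
\norm{g}_*^2\le\frac1\lambda\sum_iy_i^2g_i^2 .
\end{equation}
For the same reason, $\norm{x-y}_H\le4$ implies
\begin{equation}\label{eq:stable}
|x_i/y_i-1|\le2^{-9}\ \text{ for all }i,\qquad 0.99\,\nabla^2R(y)\preceq\nabla^2R(x)\preceq1.01\,\nabla^2R(y).
\end{equation}
Write $q_t=\norm{g_t}_Q^2$, and let $G_{<t}$ be the value of $G$ when $x_t$ is predicted, so that $\norm{G_{<t}}_Q<1$.
Below, $G$ denotes the value at the end of the block.
If play stops in the middle of a block, we append \Step and the rescalings to that block for the sake of analysis.
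Such a block is not \emph{complete} and triggers no restart.

\begin{lemma}\label{lem:inv}
In the ideal run, every call is made on an admissible state, \Step is called with $\norm{G}_*^2\le2\norm{G}_Q^2\le4$, and no check fails.
Moreover $|x_{t,i}-y_i|\le y_i/2$ for all $i$, and $\inner{a_j,y}\le32$ for all $j$ between blocks.
\end{lemma}

\begin{proof}
We use induction over the blocks.
A block starts with $y_i\ge U^{-8}$, so $\norm{g_t}_\infty\le U^8$.
Since $g_t\ge0$ and $\inner{g_t,y}=1$, Eqs.~\eqref{eq:sketch} and~\eqref{eq:dual} give $q_t\le2/\lambda$.
Hence $\frac1{\lambda U}\le\pi_t\le p_t\le\frac3\lambda$, and a new row is admissible.
Each block adds at most one row, so $n\le K$.
Next,
\[
|x_{t,i}-y_i|\le14\norm{e_i}_Q\norm{G_{<t}}_Q\le14\sqrt{2/\lambda}\;y_i\le y_i/2 .
\]
At the end of the block $\norm{G}_Q\le1+\sqrt{2/\lambda}\le\sqrt2$.
Appending a row only increases $H$, so $\norm{G}_*^2\le2\norm{G}_Q^2$ still holds when \Step is called.
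By Eqs.~\eqref{eq:step} and~\eqref{eq:stable}, $y/2\le y'\le2y$.
The state is thus admissible for \Detect, and the rescalings restore $\inner{a_j,y}\le32$.
\end{proof}

Until the proof of Theorem~\ref{thm:base}, fix $u\in\Delta_N$ with $u_i\ge\frac1{NU}$ for all $i$, and let $v_t=\inner{g_t,u}$.
The next lemma shows what the long step earns.

\begin{lemma}\label{lem:block}
In every block, with sums over its rounds,
\[
\sum_t\big(f_t(x_t)-f_t(u)\big)\le\inner{G,u-y}-7\norm{G}_Q^2+\sum_t\big(203q_t-h(v_t)\big).
\]
\end{lemma}

\begin{proof}
Let $X_t=\inner{g_t,x_t-y}=14g_t^\top QG_{<t}$.
Then $|X_t|\le\frac12$ by Lemma~\ref{lem:inv}, and $X_t^2\le196q_t$ by Cauchy--Schwarz.
Therefore
\[
f_t(x_t)-f_t(y)=-\ln(1+X_t)\le-X_t+X_t^2\le-X_t+196q_t .
\]
Expanding $\norm{G}_Q^2$ gives $\sum_tX_t=7\norm{G}_Q^2-7\sum_tq_t$.
Finally, $f_t(y)-f_t(u)=\ln v_t=\inner{g_t,u-y}-h(v_t)$.
Adding these relations proves the claim.
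\end{proof}

The remaining terms are absorbed by a potential.
Let $\mu=2^{17}=\lambda/32$ and $V=I+A$, and note that $V\preceq H$.
Define
\begin{align*}
\phi(v,z)&=h(v)-\tfrac\beta2(v-1)^2+\tfrac\beta2(v-z)^2=h(v)-\beta(z-1)(v-1)+\tfrac\beta2(z-1)^2,\\
\Psi&=D_R(u,y)+\sum_{j=1}^nm_j\,\phi\big(\inner{a_j,u},\inner{a_j,y}\big)-\mu\ln\det V .
\end{align*}
By the first form of $\phi$, the potential equals $D_\psi(u,y)$ plus terms that do not depend on $y$.

\begin{lemma}\label{lem:potential}
The operations at the end of a block change $\Psi$ as follows.
\begin{enumerate}
\item[(a)] Appending $g_t$ increases $\Psi$ by at most $3+\big(h(v_t)-256q_t\big)/p_t$.
\item[(b)] \Step increases $\Psi$ by at most $6\norm{G}_Q^2-\inner{G+\xi,u-y}$.
\item[(c)] Rescaling a row does not increase $\Psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $m=\frac1{2p_t}\ge2$.
The new $\phi$-term is $m\phi(v_t,1)=mh(v_t)$.
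Since $u_i/y_i\le U^8$, the term $D_R(u,y)$ grows by
\[
\gamma\sum_ig_{t,i}\Big(u_i\ln\frac{u_i}{y_i}-u_i+y_i\Big)\le\gamma(8v_t\ln U+1)\le v_t+1\le2h(v_t)+3 .
\]
Together these contribute at most $h(v_t)/p_t+3$.
With $V$ and $H$ taken before the operation, $\norm{g_t}_{V^{-1}}^2\ge\norm{g_t}_*^2\ge q_t/2$.
As $q_t\le p_t$, the term $\mu\ln\det V$ grows by
\[
\mu\ln\big(1+\beta m\norm{g_t}^2_{V^{-1}}\big)\ge\mu\ln\Big(1+\frac{\beta q_t}{4p_t}\Big)\ge\frac{\mu\beta q_t}{8p_t}=\frac{256q_t}{p_t}.
\]

(b) The change is $D_\psi(u,y')-D_\psi(u,y)=D_\psi(y,y')-\inner{G+\xi,u-y}$.
By Taylor's theorem, Eqs.~\eqref{eq:step} and~\eqref{eq:stable}, and Lemma~\ref{lem:inv},
\[
D_\psi(y,y')\le\tfrac{1.01}2\norm{y'-y}_H^2\le3\norm{G}_*^2\le6\norm{G}_Q^2 .
\]

(c) Let $v=\inner{a_j,u}$ and $z=\inner{a_j,y}\in[30,64]$.
Since $z\le1/\beta$,
\[
\phi(v,z)-\phi(v/z,1)=v(z-1)\Big(\frac1z-\beta\Big)+\frac\beta2(z^2-1)-\ln z\ge\frac{899}{128}-\ln64\ge2 .
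\]
The $\phi$-term thus drops by at least $2m_j\ge\lambda/3$.
No coordinate of $b$ increases, so neither does $D_R(u,y)$.
By the matrix determinant lemma, $\det V$ is multiplied by $\frac{1+s/z^2}{1+s}\ge z^{-2}$ for some $s\ge0$.
Hence $-\mu\ln\det V$ rises by at most $2\mu\ln64\le9\mu\le\lambda/3$.
\end{proof}

\begin{lemma}\label{lem:ends}
At the start of an epoch, $\Psi\le\lambda N\ln U$.
After any block, $\Psi\ge D_R(u,y)-\lambda N\ln U$.
If $\min_iy_i<U^{-8}$, then $D_R(u,y)\ge3\Gamma_U$.
\end{lemma}

\begin{proof}
At the start, $\Psi=\lambda\sum_ih(Nu_i)=-\lambda\sum_i\ln(Nu_i)\le\lambda N\ln U$.

After a block, each $z=\inner{a_j,y}$ lies in $[0,32]$, so $\omega=\beta(z-1)$ satisfies $|\omega|\le\frac12$.
Using $\omega+\ln(1-\omega)\ge-\omega^2$,
\[
\phi(v,z)=h\big((1-\omega)v\big)+\omega+\ln(1-\omega)+\frac{\omega^2}{2\beta}\ge0 .
\]
There are at most $U$ rows, so $\operatorname{tr}A\le\beta\cdot U\cdot\lambda U\cdot NU^{16}$.
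By the AM--GM inequality and $U\ge3$,
\[
\mu\ln\det V\le\mu N\ln(1+2^{16}U^{18})\le30\mu N\ln U\le\lambda N\ln U .
\]
This proves the second claim.

If $y_i<U^{-8}$, then $u_i/y_i\ge U^6$, and $D_R(u,y)\ge\lambda(U^6/2-1)\ge9\lambda U^2\ge3\Gamma_U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Consider first the ideal run and a comparator $u$ as above.
For each played round let
\[
\zeta_t=203q_t-h(v_t)-4\pi_t+\chi_t\Big(4+\frac{h(v_t)-256q_t}{p_t}\Big).
\]
Since $p_t=q_t+\pi_t$, the mean of $\zeta_t$ given everything before the draw of $\chi_t$ is $(203+4-256)q_t\le0$.
By Lemmas~\ref{lem:block} and~\ref{lem:potential}, the regret of a block plus the change of $\Psi$ is at most
\[
-\Big(\norm{G}_Q^2+\sum_t\chi_t\Big)+\sum_t(4\pi_t+\zeta_t)-\inner{\xi,u-y}.
\]
The first bracket is nonnegative, and it is at least $1$ for a complete block.
Within an epoch, $\sum_t4\pi_t\le\frac{4N}\lambda\ln(1+\frac UN)\le N\ln U$.
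We sum over the blocks of an epoch and use Lemma~\ref{lem:ends} together with $(2\lambda+1)N\ln U\le\Gamma_U-4$.
If the epoch has $k$ complete blocks and final anchor $y_{\rm end}$, its regret is at most
\[
\Gamma_U-4-\big(k+D_R(u,y_{\rm end})\big)+\sum_t\zeta_t-\sum_{\text{blocks}}\inner{\xi,u-y}.
\]
If the epoch ends in a restart, then $k=K$ or $\min_iy_{{\rm end},i}<U^{-8}$, so the bracket is at least $3\Gamma_U$.
There are $\rho+1$ epochs, the last possibly empty, and at most $T$ calls to \Step.
Taking expectations and using Eq.~\eqref{eq:step} yields
\begin{equation}\label{eq:ideal}
\E\Big[\sum_{t\text{ played}}\big(f_t(x_t)-f_t(u)\big)+2\Gamma_U\rho\Big]\le\Gamma_U-3 .
\end{equation}

Now couple the actual run with an ideal run, call by call, using Lemma~\ref{lem:impl}.
The ideal run skips the same rounds as the actual one until their outputs first differ, and skips none afterwards.
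The runs diverge with probability $\order(T^{1-c})$.
Because of the checks, $0\le f_t(x_t)\le\ln(2U^8)$ in both runs.
Also $0\le f_t(u)\le\ln(NU)$ and $\rho\le T$.
The quantity inside the expectation in Eq.~\eqref{eq:ideal} is therefore $\order(T^3)$ in absolute value.
For a large enough constant $c$, passing to the actual run increases its expectation by at most $1$.

Finally, for arbitrary $u'\in\Delta_N$ take $u=(1-\frac1U)u'+\frac1{NU}\one$.
Then $f_t(u)\le f_t(u')+\frac2U$, which adds at most $2$ over the played rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:work}]
Consider an epoch with $\tau\ge1$ rounds, and charge to it the initialization and first \Sketch of the next epoch, if there is one.
Since $p_t\ge\pi_t$, we have $\kappa\le\lambda(N+\tau)/N$ throughout.
The epoch makes $\order(\min\{\tau,K\})$ calls, and by Lemma~\ref{lem:impl} each costs $\order(\min\{N+\tau,N^3\}(\ln T)^5)$.

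The epoch stores at most $\min\{\tau,K\}$ rows.
A row starts with $\norm{a_j}_\infty\le U^8$.
Each rescaling divides it by at least $30$ and leaves $\norm{a_j}_\infty\ge\inner{a_j,y}=1$.
So it is rescaled $\order(\ln T)$ times, at a total cost of $\order(N(\ln T)^2)$.

Since $\min\{\tau,K\}(N+\tau)\le(N+K)\tau$ and $K=\order(N\ln T)$, the update work of the epoch is $\order(N\min\{\tau,N^3\}(\ln T)^6)$.
Summing over epochs gives the first claim, and a run without restarts has only one epoch.
A run that plays no round makes one call, with $\kappa=1$.
\end{proof}

\paragraph{Analysis of \relay}
It remains to convert the bound on update work into a bound on missed rounds.

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We may assume $T_\ell\ge1$.
By Lemma~\ref{lem:work} applied to both phases, the update work of runner $\ell$ is at most $W(T_\ell+1)\le2WT_\ell$.
If $\rho_\ell=0$, it is also at most $WU_0+WN^3\le2WN^3$, and hence at most $2WU_0$ because $T_\ell\le T$.

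An update of $w$ operations is first advanced in the round that triggers it.
It therefore keeps the runner busy at the start of at most $\lceil w/(2\theta W)\rceil-1\le w/(2\theta W)$ rounds.
Runner $\ell+1$ plays only in such rounds, and summing over the updates gives both claims.
\end{proof}

\section{Conclusions and Open Problems}

\relay attains expected regret $\order(N\ln T+N(\ln N)^2)$ with $\order(N(\ln T)^7)$ operations in every round, and expected regret $\order(N\ln T)$ with an extra factor $N^\varepsilon$ in time.
Its constants and logarithmic factors are large, so the result concerns orders of growth.
We do not know whether the additive $N(\ln N)^2$ can be removed at the lower of these two costs.
It arises because the runners do not share what they learn.
We also leave open high-probability bounds, and markets that adapt to past predictions, which reveal the sketch.
Finally, the conjecture recorded in~\cite{luo} remains open for deterministic algorithms and for time $\order(N)$ with no logarithmic factors.

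\appendix
\section{Omitted Proofs}\label{app}

This appendix proves Lemma~\ref{lem:impl}.
We use two published concentration bounds.

\paragraph{Matrix Freedman inequality~\cite[Corollary 1.3]{tropp}.}
Let $X_1,X_2,\dots$ be a finite martingale difference sequence of $d_1\times d_2$ matrices with $\norm{X_k}\le L$.
Suppose that $\sum_k\E_{k-1}[X_kX_k^\top]$ and $\sum_k\E_{k-1}[X_k^\top X_k]$ always have norm at most $\sigma^2$.
Then for $x>0$,
\begin{equation}\label{eq:freedman}
\Pr\Big[\Big\|\sum_kX_k\Big\|\ge x\Big]\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{\sigma^2+Lx/3}\Big).
\end{equation}

\paragraph{Random sign projections~\cite{achlioptas}.}
If $s_1,\dots,s_k$ are independent uniform sign vectors and $w$ is fixed, then
\begin{equation}\label{eq:jl}
\Pr\Big[\Big|\frac1k\sum_{l=1}^k\inner{s_l,w}^2-\norm{w}^2\Big|>\frac13\norm{w}^2\Big]\le2e^{-k/50}.
\end{equation}

Fix an admissible state.
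Let $\epsilon=\frac1{100}$ and $\delta=T^{-c'}$ for a large constant $c'$.
For each random object built below we define a \emph{corrected} version, which differs from it with conditional probability at most $\delta$.
An ideal call is the same procedure run on the corrected objects, and it exists only in the analysis.
A call builds $\order(c'\kappa(\ln T)^2)$ objects and $\kappa\le\lambda T$, so the coupling claim of Lemma~\ref{lem:impl} holds once $c'$ is large enough.
All sample sizes and iteration counts depend only on $N,U,T$ and $\kappa$.
The time bounds therefore hold even after an undetected failure.

We call the cases $n=0$ and $\kappa>N^2$ \emph{direct}.
In the first, $H$ is diagonal.
In the second, we can afford $\order(KN^2)$ time to compute $A$, a Cholesky factorization of $H^{-1}$, and all $\inner{a_j,y}$ exactly.

Outside the direct cases, put $z_j=\inner{a_j,y}$, $Z=\sum_jz_j\le64K$ and $M=\kappa/\gamma$, and define
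\[
\Lambda_i=\lambda+\gamma b_iy_i,\qquad\Sigma=\diag\big(y_i/\sqrt{\Lambda_i}\big),\qquad B_{ji}=\sqrt{\beta m_j/\Lambda_i}\;a_{j,i}\,y_i .
\]
Then $\Sigma A\Sigma=B^\top B$ and $\Sigma H\Sigma=I+B^\top B$.
The entropy term guarantees
\begin{equation}\label{eq:column}
\sum_j\frac{m_ja_{j,i}y_i}{\Lambda_i}\le\frac{\kappa b_iy_i}{\Lambda_i}\le M\qquad\text{for every }i .
\end{equation}
By Cauchy--Schwarz and $\beta z_j\le1$, we have $\norm{Bx}^2\le\sum_j\beta m_jz_j\sum_ia_{j,i}y_ix_i^2/\Lambda_i\le M\norm{x}^2$.
Thus $\norm{B}\le\sqrt M$.

For each asset $i$ we keep a binary tree of partial sums of $a_{1,i},\dots,a_{n,i}$, with nodes allocated on demand.
Appending or rescaling a row costs $\order(N\ln T)$, and the trees do not depend on $y$.
After computing the partial sums of the numbers $b_iy_i$ in time $\order(N)$, we can draw a \emph{pair} $(j,i)$ with probability $a_{j,i}y_i/Z$ in time $\order(\ln T)$: first draw $i$, then draw $j$ from its tree.

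\begin{lemma}\label{lem:sample}
Let $\epsilon\le\alpha\le\sqrt M$.
From $s=\order(KM\alpha^{-2}\ln T)$ independent pairs one can build a matrix $\hat B$ with at most $s$ nonzero entries, whose corrected version has mean exactly $B$ and is always within $\alpha$ of $B$ in operator norm.
\end{lemma}

\begin{proof}
For a pair $(j,i)$ let $E=Z\sqrt{\beta m_j/\Lambda_i}\,e_je_i^\top$, and let $\hat B$ be the average of $s$ such matrices.
Then $\E[E]=B$ and $\norm{E}\le K\sqrt M$, so $\norm{E-B}\le2K\sqrt M$.
The matrices $\E[EE^\top]$ and $\E[E^\top E]$ are diagonal, with respective entries
\[
\beta Zm_j\sum_i\frac{a_{j,i}y_i}{\Lambda_i}\le\frac{K\kappa z_j}\lambda\le KM
\qquad\text{and}\qquad
\beta Z\sum_j\frac{m_ja_{j,i}y_i}{\Lambda_i}\le KM,
\]
where the last step is Eq.~\eqref{eq:column}.
Centering only decreases these second moments.
By Eq.~\eqref{eq:freedman},
\[
\Pr\big[\norm{\hat B-B}>\alpha\big]\le2K\exp\Big(-\frac{s\alpha^2}{4KM}\Big),
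\]
and we choose $s$ so that this is at most $\delta'=\delta\alpha/(4K\sqrt M)\le\delta/2$.

Let $X=(\hat B-B)\,\ind\{\norm{\hat B-B}\le\alpha\}$.
Since $\hat B-B$ has mean zero, $\norm{\E X}\le2K\sqrt M\delta'=\delta\alpha/2$.
Using an independent coin, let the corrected matrix be $B+X$ with probability $1-\frac\delta2$, and $B-(\frac2\delta-1)\E X$ otherwise.
It has mean $B$, lies within $\alpha$ of $B$, and differs from $\hat B$ with probability at most $\delta$.
\end{proof}

\begin{lemma}\label{lem:precond}
Let $\bar\kappa=\min\{\kappa,N^2\}$.
In time $\order(N\bar\kappa(\ln T)^5)$ one can build a linear map $C$ with $C^\top\one=0$ such that $C$ and $C^\top$ can be applied in time $\order(N\bar\kappa(\ln T)^4)$.
After corrections, it satisfies
\begin{equation}\label{eq:precond}
(1-\epsilon)\norm{g}_*\le\norm{C^\top g}\le(1+\epsilon)\norm{g}_*\qquad\text{for all }g\in\mathbb R^N .
\end{equation}
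\end{lemma}

\begin{proof}
It suffices to build $C_0$ with $\norm{C_0^\top g}$ within a factor $1\pm\epsilon$ of $\norm{g}_{H^{-1}}$ for all $g$.
Indeed, let $C$ be $C_0$ times the orthogonal projector onto the complement of $C_0^\top\one$.
Then $C^\top\one=0$ and $\norm{C^\top g}=\min_\nu\norm{C_0^\top(g-\nu\one)}$, which gives Eq.~\eqref{eq:precond}.
In the direct cases we take an exact factor, $C_0C_0^\top=H^{-1}$.

Otherwise we approximately invert $I+J$, where
\[
J=\begin{pmatrix}0&B^\top\\-B&0\end{pmatrix},\qquad(I+J)^\top(I+J)=\begin{pmatrix}I+B^\top B&0\\0&I+BB^\top\end{pmatrix}.
\]
Let $\eta=\epsilon^2/(16M\ln(4K/\delta))$ and $k^*=\lceil\frac2\eta\ln\frac2\epsilon\rceil=\order(\kappa(\ln T)^2)$.
Form $J_1,\dots,J_{k^*}$ like $J$, from independent estimates of $B$ given by Lemma~\ref{lem:sample} with $\alpha=\sqrt M$.
Each uses $\order(N(\ln T)^2)$ pairs.
Define
\[
F_k=I-\eta(I+J_k),\qquad P_0=I,\qquad P_k=F_kP_{k-1},\qquad S=\eta\sum_{k=0}^{k^*-1}P_k .
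\]
Only the sparse matrices $J_k$ are stored.
We apply $S$ by the recursion, and $S^\top$ by Horner's rule $S^\top w=\eta(w+F_1^\top(w+F_2^\top(w+\cdots)))$.
Since the dimension is $N+n\le2K$, the stated time bounds follow.

The corrected $J_k$ is skew-symmetric and has mean $J$, with $\norm{J_k-J}\le\sqrt M$ and $\norm{J_k}\le2\sqrt M$.
As $\eta\le\frac1{5M}$,
\[
\norm{F_kw}^2=(1-\eta)^2\norm{w}^2+\eta^2\norm{J_kw}^2\le(1-\eta)\norm{w}^2 ,
\]
so $\norm{P_k}^2\le(1-\eta)^k$.
Summing $P_k-P_{k+1}=\eta(I+J_{k+1})P_k$ over $k$ gives
\[
(I+J)S-I=-P_{k^*}+\sum_{k=0}^{k^*-1}\eta(J-J_{k+1})P_k .
\]
The first term has norm at most $\epsilon/2$.
The sum is a martingale whose differences have norm at most $\eta\sqrt M(1-\eta)^{k/2}$.
By Eq.~\eqref{eq:freedman} with $L=\sigma^2=\eta M$, its norm exceeds $\epsilon/2$ with probability at most $4K\exp(-\epsilon^2/(16\eta M))=\delta$.
In that event we correct $S$ to $(I+J)^{-1}$.

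Now $\norm{(I+J)S-I}\le\epsilon$, so $\norm{S^\top w}$ is within a factor $1\pm\epsilon$ of $\norm{(I+J)^{-\top}w}$ for every $w$.
For $w=(\Sigma g,0)$, the square of the latter is $g^\top\Sigma(I+B^\top B)^{-1}\Sigma g=\norm{g}_{H^{-1}}^2$.
We therefore define $C_0$ by $C_0^\top g=S^\top(\Sigma g,0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:impl}]
We treat the three subroutines in turn.

\medskip\noindent\emph{Implementing \Sketch.}
Build $C$, draw $k=\order(\ln T)$ sign vectors $s_l$, and return $Q=\frac1k\sum_l(Cs_l)(Cs_l)^\top$.
Then $Q\one=0$.
The specification involves at most $N+T^2$ vectors $g$, all determined before the call because the prices and $\mathcal T$ are fixed.
By Eqs.~\eqref{eq:jl} and~\eqref{eq:precond} and a union bound, Eq.~\eqref{eq:sketch} holds for all of them with probability at least $1-\delta$.
Otherwise we correct $Q$ to the matrix of the quadratic form $\norm{\cdot}_*^2$.

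\medskip\noindent\emph{Implementing \Step.}
Build $C$, set $y^{(0)}=y$ and $w_0=G$, and iterate
\begin{align*}
d_k&=CC^\top w_k,\qquad y^{(k+1)}=y^{(k)}+d_k,\\
w_{k+1}&=w_k-\big(\nabla R(y^{(k+1)})-\nabla R(y^{(k)})\big)-\hat A_kd_k .
\end{align*}
Return $y'=y^{(\bar k)}$ for a suitable $\bar k=\order(\ln T)$.
In the direct cases $\hat A_k=A$.
Otherwise $\hat A_k=\Sigma^{-1}\hat B_1^\top\hat B_2\Sigma^{-1}$, applied factor by factor, where $\hat B_1,\hat B_2$ are fresh independent estimates from Lemma~\ref{lem:sample} with $\alpha=\epsilon$.
An iteration costs $\order(N\bar\kappa(\ln T)^4)$, and $\inner{\one,d_k}=0$ always.

From now on all objects are the corrected ones.
Then $\hat A_k$ has conditional mean $A$ given $d_k$.
For any $d$, both $\norm{\Sigma^{-1}d}$ and $\norm{B\Sigma^{-1}d}$ are at most $\norm{d}_H$.
Expanding $\hat B_1^\top\hat B_2-B^\top B$ thus gives $|d'^\top(\hat A_k-A)d|\le(2\epsilon+\epsilon^2)\norm{d'}_H\norm{d}_H$ for all $d,d'$, and so
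\begin{equation}\label{eq:noise}
\norm{(\hat A_k-A)d}_{H^{-1}}\le3\epsilon\norm{d}_H .
\end{equation}
Let $\Pi$ be the orthogonal projector onto the complement of $H^{-1/2}\one$, so that $\norm{g}_*=\norm{\Pi H^{-1/2}g}$.
By Eq.~\eqref{eq:precond}, the matrix $P=H^{1/2}CC^\top H^{1/2}$ satisfies $(1-\epsilon)^2\Pi\preceq P\preceq(1+\epsilon)^2\Pi$.
Hence $P=\Pi P\Pi$ and $\norm{P-\Pi}\le3\epsilon$.
Since $H^{1/2}d_k=P\,\Pi H^{-1/2}w_k$, we obtain
\begin{equation}\label{eq:contract}
\norm{d_k}_H\le(1+3\epsilon)\norm{w_k}_*,\qquad\norm{w_k-Hd_k}_*\le3\epsilon\norm{w_k}_* .
\end{equation}

We show by induction that $\norm{w_k}_*\le4^{-k}\norm{G}_*$.
Suppose this holds up to $k$.
By Eq.~\eqref{eq:contract}, the points $y^{(0)},\dots,y^{(k+1)}$ are within $H$-distance $\frac43(1+3\epsilon)\norm{G}_*\le2\norm{G}_*\le4$ of $y$.
By Eq.~\eqref{eq:stable} they are positive, and
\[
\big\|\nabla R(y^{(k+1)})-\nabla R(y^{(k)})-\nabla^2R(y)\,d_k\big\|_{H^{-1}}\le\epsilon\norm{d_k}_H .
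\]
Combining this with $H=\nabla^2R(y)+A$ and Eqs.~\eqref{eq:noise} and~\eqref{eq:contract},
\[
\norm{w_{k+1}}_*\le\big(3\epsilon+4\epsilon(1+3\epsilon)\big)\norm{w_k}_*\le\tfrac14\norm{w_k}_* .
\]
This completes the induction and proves the first part of Eq.~\eqref{eq:step}.

Summing the updates of $w_k$ gives
\[
\xi=\nabla\psi(y')-\nabla\psi(y)-G=-w_{\bar k}+\sum_{k<\bar k}(A-\hat A_k)d_k ,
\]
and the last sum has mean zero.
Since $\inner{\one,u-y}=0$, we have $|\inner{w_{\bar k},u-y}|\le\norm{w_{\bar k}}_*\norm{u-y}_H\le2\cdot4^{-\bar k}\norm{u-y}_H$.
On an admissible state $\norm{H}\le T^{\order(1)}$, so some $\bar k=\order(\ln T)$ makes this at most $1/T$ for every $u\in\Delta_N$.

\medskip\noindent\emph{Implementing \Detect.}
In the direct cases, return the rows with $\inner{a_j,y}>31$.
Otherwise draw $s=\order(K\ln T)$ pairs, let $\hat z_j$ be $Z/s$ times the number of pairs in row $j$, and return the rows with $\hat z_j>31$.
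Each $\hat z_j$ is an average of $s$ independent variables in $[0,64K]$ with mean $z_j$ and variance at most $Zz_j\le64^2K$.
By the scalar case of Eq.~\eqref{eq:freedman} and a union bound, $|\hat z_j-z_j|\le1$ for all $j$ with probability at least $1-\delta$.
Otherwise we correct $\hat z$ to $z$.
In both cases the specification is met, and the time is $\order(N(\ln T)^3)$.
\end{proof}

\end{document}
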